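# ON ARBITRARILY LARGE STEPSIZES FOR A PROXIMAL-GRADIENT METHOD ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the line search and the upper bound on the stepsizes can both be removed from the proximal-gradient method of Bento and Santiago. We consider composite problems whose iterates remain in a closed convex set $C$ and whose smooth term satisfies a descent inequality with constant $L$. We assume that the gradient step of size $1/L$ from any point of $C$ ends at distance at least $\delta>0$ from $C$. Let $a$ be the infimum of the principal curvatures of the geodesic spheres of the manifold. If the nonsmooth term is constant on $C$ and $2a\delta>\log 3$, then every positive stepsize gives sufficient decrease, and accumulation points are critical for all stepsizes bounded away from zero. A stronger bound on $\delta$ covers nonsmooth terms that are Lipschitz on $C$. Conversely, on every Hadamard manifold of dimension at least two, the method can cycle when $2a\delta<1$. Both constants are optimal. For sectional curvature at most $-b^2<0$ and a nonsmooth term constant on $C$, we also find the sharp replacement for the classical stepsize bound $2/L$.

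**Keywords.** Composite optimization; Hadamard manifolds; Large stepsizes; Riemannian proximal-gradient method.

## 1. INTRODUCTION

Consider the problem

$$\min_{x\in\mathscr M}F(x):=f(x)+g(x),\tag{1.1}$$

where $\mathscr M$ is a Hadamard manifold of finite dimension at least two, $f$ is continuously differentiable, and $g$ is proper, convex and lower semicontinuous. The proximal-gradient method iterates the mapping

$$T_\alpha(x):=\operatorname*{argmin}_{y\in\mathscr M}\Big\{g(y)+\frac1{2\alpha}d^2\big(y,\exp_x(-\alpha\operatorname{grad}f(x))\big)\Big\}.\tag{1.2}$$

In Euclidean space, if the gradient of $f$ is $L$-Lipschitz, the classical restriction on a constant stepsize is $\alpha<2/L$. An active constraint does not relax it. Indeed, let $g$ be the indicator function of a line $C$ and let $f=\frac12\|\cdot-p\|^2$. On $C$, the mapping $T_\alpha$ multiplies the error by $1-\alpha$, however far $p$ is from $C$. Very long steps can be safe under additional structure, such as a strongly convex feasible set together with a large gradient; see [3].

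On Hadamard manifolds, Feng et al. [10] studied (1.2) with a constant stepsize and a Lipschitz gradient. In [14], linear convergence of the projected gradient method with stepsize $1/L$ was proved for strongly convex problems. Bergmann et al. [6, 7] obtained complexity bounds for (1.2) with restricted constant stepsizes or with backtracking. Bento and Santiago [5] dispensed with Lipschitz continuity for real-valued $g$ and 1-coercive $F$. Their method selects a trial stepsize in a compact interval $[\alpha_{\min},\alpha_{\max}]$ and reduces it until

$$F(T_\alpha(x))+\frac{\sigma}{2\alpha}d^2(x,T_\alpha(x))\le F(x),\tag{1.3}$$

where $\sigma\in(0,1)$. They remark that this tends to produce stepsizes above $1/L$. More recently, Ferreira et al. [11, Theorem 10] proved criticality of accumulation points of the projected gradient method for constant $\alpha<2/L$. To our knowledge, this is the widest range established without a line search. For the explicit Euler step alone, curvature has been found to shrink the stability region [12].

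The remark in [5] suggests a question: *how large a stepsize does (1.3) accept, and can the geometry make it accept all of them?* We answer it for problems with a strongly active constraint $C$. The precise assumptions are (A1) and (A2) in Section 3. They involve a descent constant $L$, a Lipschitz constant $\ell$ of $g$ on $C$, and a *clearance* $\delta$, which bounds from below the distance from $C$ to the gradient step of size $1/L$. Convexity of $f$ is not required. With $a$ as in the abstract, we prove the following under these assumptions.

1. If $2\tanh(a\delta)>1+3\ell/(L\delta)$, then (1.3) holds for every $\alpha>0$, with one explicit $\sigma$. Accumulation points are critical for arbitrary stepsizes bounded away from zero (Proposition 3.1 and Theorem 4.1).

2. For $\ell=0$, the threshold clearance $\delta^*(\mathscr M)$ beyond which this criticality is guaranteed satisfies
$$\frac1{2a}\le\delta^*(\mathscr M)\le\frac{\log3}{2a}$$
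on every $\mathscr M$. These bounds differ by less than ten percent, and neither constant can be improved (Theorem 5.1). On the universal cover of a closed manifold, the threshold is finite exactly when the geodesic flow is Anosov (Corollary 5.1).

3. For $\ell=0$ and sectional curvature at most $-b^2<0$, the restriction $\alpha<2/L$ can be replaced by the strictly weaker condition
$$\tanh(bL\alpha\delta)<2\tanh(b\delta).$$
Under the opposite strict inequality, cycles occur in hyperbolic space (Theorem 4.2 and Proposition 5.1).

Section 2 collects the geometric tools. Section 3 states the method and proves the decrease estimate. Section 4 gives the convergence results, Section 5 establishes their sharpness, and Section 6 concludes.

## 2. PRELIMINARIES

**2.1. Notations.** The facts in this subsection can be found in [2, 15]. We write $[x,y]$ for the geodesic segment from $x$ to $y$, $\mathscr P_{x,y}$ for parallel transport along it, and $d_z=d(z,\cdot)$. For a nonempty closed convex set $C$, we denote by $d_C$ the distance to $C$ and by $P_C$ the metric projection. The functions $d_z$ and $d_C$ are convex, and

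$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle,\tag{2.1}$$

$$d^2(z,x)\ge d^2(z,P_Cz)+d^2(P_Cz,x)\qquad(x\in C).\tag{2.2}$$

If $p\in[x,z]$ and $d(x,p)=t\,d(x,z)$, strong convexity of $d_y^2$ gives

$$d^2(x,p)-d^2(y,p)\ge t\big(d^2(x,z)-d^2(y,z)\big)-(1-t)d^2(x,y).\tag{2.3}$$

A point $x$ is *critical* for (1.1) if $-\operatorname{grad}f(x)\in\partial g(x)$. The graph of $\partial g$ is closed.

**2.2. Convexity of geodesic spheres.**

**Definition 2.1.** We set

$$a=a(\mathscr M):=\inf\big\{\operatorname{Hess}d_z(x)[v,v]:\ x\ne z,\ \|v\|=1,\ v\perp\operatorname{grad}d_z(x)\big\}.$$

By Hessian comparison, $a\ge0$, and $a\ge b$ if the sectional curvature is at most $-b^2$. Equality holds in constant curvature $-b^2$. The condition $a>0$ also allows flat regions, as the proof of Theorem 5.1 shows.

If $a=1$ and $r=d_z\circ\gamma$ for a unit speed geodesic $\gamma$ avoiding $z$, then $r''\ge1-r'^2$, that is,

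$$(e^r)''\ge e^r.\tag{2.4}$$

Inequalities of this type are a standard tool of comparison geometry; see [1]. We use the following elementary consequences.

**Lemma 2.1.** *Let $u>0$ satisfy $u''\ge u$ on $[0,h]$. Then:*

(i) $u(h)\ge u(0)\cosh h+u'(0)\sinh h$.

(ii) *$u$ is at most the solution of $v''=v$ with the same boundary values.*

(iii) *If $u'(h)\le u(h)\tanh Y$, then $u'(s)\le u(s)\tanh(Y-h+s)$ on $[0,h]$, and hence*
$$u(s)\le u(0)\big(\cosh s+\tanh(Y-h)\sinh s\big).$$

*Proof.* If $v\ge0$ and $v''=v$, then $u'v-uv'$ is nondecreasing. Take $v=\sinh(h-s)$ for (i) and $v=\cosh(Y-h+s)$ for (iii). Statement (ii) is the maximum principle. □

**Lemma 2.2.** *If $z'\in[x,z]\setminus\{x\}$, then $\operatorname{Hess}d_z(x)\le\operatorname{Hess}d_{z'}(x)$. Moreover, for each compact set $\Omega$ there is $c_\Omega$ such that*
$$\|\operatorname{Hess}\tfrac12d_z^2(x)\|\le c_\Omega\big(1+d(z,x)\big)\qquad(x\in\Omega,\ z\in\mathscr M).$$

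*Proof.* The function $d_{z'}+d(z',z)-d_z$ is nonnegative and vanishes at $x$, which proves the first statement. For $d(z,x)\le1$, the second follows from compactness. Otherwise, apply the first statement with $d(x,z')=1$ and use $\operatorname{Hess}\frac12d_z^2=\mathrm dd_z\otimes\mathrm dd_z+d_z\operatorname{Hess}d_z$. □

## 3. A PROXIMAL-GRADIENT METHOD WITHOUT LINE SEARCH

In this section, we state the method and the assumptions, prove two geometric lemmas, and derive a decrease estimate valid for every stepsize.

**3.1. The method and the class of problems.** Given $L>0$, put $p(x):=\exp_x(-\operatorname{grad}f(x)/L)$. We use the following assumptions.

**(A1)** There is a nonempty closed convex set $C$ on which $g$ is finite and $\ell$-Lipschitz, and $T_\alpha(C)\subset C$ for all $\alpha>0$.

**(A2)** There are $L,\delta>0$ such that, for all $x,y\in C$, we have $d_C(p(x))\ge\delta$ and

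$$f(y)\le f(x)+\frac L2\Big(d^2(y,p(x))-d^2(x,p(x))\Big).\tag{3.1}$$

Inequality (3.1) is the horospherical smoothness of Criscitiello and Kim [8], restricted to $C$. By (2.1) and the descent lemma, it holds whenever $\operatorname{grad}f$ is $L$-Lipschitz on $C$. If $\ell=0$, then $T_\alpha(x)=P_C(\exp_x(-\alpha\operatorname{grad}f(x)))$ for $x\in C$.

**Algorithm 1.**

**Step 0.** (Initialization) Take $x_0\in C$ and $\alpha_{\min}>0$, and set $k=0$.

**Step 1.** (Stepsize) Choose any $\alpha_k\ge\alpha_{\min}$.

**Step 2.** (Update) Set $x_{k+1}=T_{\alpha_k}(x_k)$, increase $k$ by one, and go to Step 1.

The stepsizes may be unbounded, and no function values are computed.

**Example 3.1.** The invariance in (A1) is automatic if $C=\operatorname{dom}g$. Real-valued terms, as in [5], are also covered. Let $g=g_0+\Lambda d_C$, where $g_0$ is convex and $\ell$-Lipschitz on $\mathscr M$ and $\Lambda\ge\ell+\sup_C\|\operatorname{grad}f\|$. Suppose that $x\in C$ and $y=T_\alpha(x)\notin C$, and put $z=\exp_x(-\alpha\operatorname{grad}f(x))$. Then $\alpha^{-1}\exp_y^{-1}z-\Lambda\operatorname{grad}d_C(y)\in\partial g_0(y)$, so

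$$d_C(z)\ge d_C(y)+\langle\operatorname{grad}d_C(y),\exp_y^{-1}z\rangle>\alpha(\Lambda-\ell)\ge d(z,x).$$

This contradiction proves (A1).

**Example 3.2.** (i) Assumption (A2) holds if $\operatorname{grad}f$ is $L$-Lipschitz on $C$ and $\|\operatorname{grad}f\|\ge L(\delta+\operatorname{diam}C)$ on $C$.

(ii) Let $S$ be a closed convex set at distance $\delta>0$ from $C$, and let $f=\frac12d_S^2$. Then (A2) holds with $L=1$ and $p(x)=P_Sx$. Both sets may be unbounded, and the gradient need not be Lipschitz. For $\ell=0$, Algorithm 1 is the method of alternating projections with relaxation parameters $\alpha_k$. For the unrelaxed method, see [2, 4].

**3.2. Two geometric lemmas.** In this subsection, $a=1$.

**Lemma 3.1.** *Let $x\neq z$, $p\in[x,z]$ and $R=d(x,p)$. Then, for every $q\in\mathscr M$,*

$$\cosh d(p,q)\le e^{-R}\cosh d(x,q)+e^{d(z,q)-d(z,x)}\sinh R.$$

*Proof.* By continuity, we may assume that $q$ is not on the complete geodesic through $x$ and $z$. Let $\xi$ be the unit speed geodesic from $x$ to $z$, and put $\psi(t)=d(\xi(t),q)$. For $t<R$, the first variation formula shows that $d_z$ has initial derivative $\psi'(t)$ along $[\xi(t),q]$. Since $d(z,\xi(t))=d(z,x)-t$, inequality (2.4) and Lemma 2.1(i) give

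$$e^{d(z,q)-d(z,x)+t}\ge\cosh\psi(t)+\psi'(t)\sinh\psi(t).$$

Thus $(e^t\cosh\psi)'\le e^{2t}e^{d(z,q)-d(z,x)}$. Integration over $[0,R]$ completes the proof. □

The next lemma contains the main estimate. Its conclusions do not depend on how far $z$ lies beyond $p$.

**Lemma 3.2.** *Let $\gamma:[0,h]\to\mathscr M$ be the unit speed geodesic from $x$ to $y\ne x$. Let $p\in[x,z]$ be at distance at least $\delta>0$ from $[x,y]$, and put $R=d(x,p)$. Suppose that $(d_z\circ\gamma)'(h)\le c=\tanh Y$, with $Y\in\mathbb R$. Then*

$$\cosh d(p,\gamma(s))\le H(s):=\cosh R\cosh s+\sinh R\tanh(Y-h)\sinh s\tag{3.2}$$

*on $[0,h]$. If, in addition, $2\delta\ge\log3$, then*

$$d(p,y)-d(p,x)\le ch-\big(2\tanh\delta-1-|c|\big)\log\cosh h.\tag{3.3}$$

*Proof.* We have $z\notin[x,y]$, because $p\notin[x,y]$. Apply Lemma 2.1(iii) to $e^{d_z\circ\gamma}$ and insert the result in Lemma 3.1 with $q=\gamma(s)$. This gives (3.2).

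Put $\varrho=\operatorname{arcosh}H$. Then $\varrho\ge\delta$ on $[0,h]$, $\varrho(0)=R$ and $\varrho'(0)=\tanh(Y-h)$. Since $H''=H$, the quantity

$$(1-\varrho'^2)\sinh^2\varrho=H^2-H'^2-1$$

is constant, and it is positive at $0$. Hence $|\varrho'|<1$. The equation $H''=H$ now reads

$$(\operatorname{artanh}\varrho')'=\coth\varrho\le\coth\delta=:1+\lambda,$$

where $\lambda\in(0,1]$ because $2\delta\ge\log3$. Therefore $\varrho'(s)\le\tanh(Y-h+(1+\lambda)s)$, and

$$d(p,y)-R\le\varrho(h)-\varrho(0)\le\frac1{1+\lambda}\int_{-h}^{\lambda h}\tanh(Y+v)\,dv.$$

The difference

$$\tanh(Y+v)-c=\frac{(1-c^2)\tanh v}{1+c\tanh v}$$

is at most $(1+|c|)\tanh v$ for $v\ge0$, and at most $(1-|c|)\tanh v$ for $v\le0$. By convexity, $\log\cosh(\lambda h)\le\lambda\log\cosh h$. It follows that

$$d(p,y)-R\le ch+\frac{(1+|c|)\lambda-(1-|c|)}{1+\lambda}\log\cosh h.$$

This is (3.3), since $(1-\lambda)/(1+\lambda)=2\tanh\delta-1$. □

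**3.3. Decrease for every stepsize.** Define

$$\mu:=2\tanh(a\delta)-1-\frac{3\ell}{L\delta}.$$

For $\ell=0$, the condition $\mu>0$ is equivalent to $2a\delta>\log3$.

Rescaling the metric and the objective leaves $a\delta$, $\alpha L$ and $\ell/(L\delta)$ unchanged. In the proofs, we may therefore take $L=1$ and, when $a>0$, also $a=1$. For $x\in C$ and $\alpha>0$, we write

$$z=\exp_x(-\alpha\operatorname{grad}f(x)),\qquad y=T_\alpha(x),\qquad p=p(x),$$
$$h=d(x,y),\qquad R=d(x,p),\qquad\rho=d(y,p).$$

**Proposition 3.1.** *Assume (A1) and (A2), and let $x\in C$.*

(i) *If $\alpha\le1/L$, then $F(y)\le F(x)-h^2/(2\alpha)$.*

(ii) *If $\mu>0$ and $\alpha>1/L$, then $F(y)\le F(x)-\mu Lh^2/4$.*

*Proof.* Take $L=1$ and assume that $h>0$.

(i) Here $z\in[x,p]$ and $d(x,z)=\alpha R$, so $\rho\le d(y,z)+(1-\alpha)R$. Convexity of the square gives $\rho^2\le d^2(y,z)/\alpha+(1-\alpha)R^2$. By (3.1),

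$$F(y)-F(x)\le g(y)-g(x)+\frac{d^2(y,z)-d^2(x,z)}{2\alpha}\le-\frac{h^2}{2\alpha}.$$

The last inequality holds because $y$ minimizes the $(1/\alpha)$-strongly convex function in (1.2).

(ii) Since $\mu>0$, we may take $a=1$, and then $2\delta>\log3>1$. Now $p\in[x,z]$ and $d(x,z)=\alpha R$. Put

$$W=\frac{d(y,z)}{\alpha},\qquad E=\frac{R+\rho}2.$$

The function $d_C$ is convex and vanishes at $x$, so $W\ge d_C(z)/\alpha\ge d_C(p)\ge\delta$. Hence

$$c:=\frac{g(x)-g(y)}{Wh}\quad\text{satisfies}\quad|c|\le\frac\ell\delta<\frac13.$$

Let $\gamma$ be the unit speed geodesic from $x$ to $y$, and let $r=d_z\circ\gamma$. Minimality of $y$ and convexity of $g$ give

$$\frac{r(h)^2-r(s)^2}{2\alpha}\le g(\gamma(s))-g(y)\le Wc\,(h-s).$$

Dividing by $h-s$ and letting $s\uparrow h$, we obtain $r'(h)\le c$. Since $[x,y]\subset C$, Lemma 3.2 applies. Together with (3.1), it yields

$$\begin{aligned}F(y)-F(x)&\le E(\rho-R)-Wch\\&\le(E-W)ch-\big(2\tanh\delta-1-|c|\big)E\log\cosh h.\end{aligned}\tag{3.4}$$

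We claim that $(E-W)c\le|c|h/2$. The triangle inequality gives $R\le W+h/\alpha$, and convexity of $d_y$ on $[x,z]$ gives $\rho\le W+(1-1/\alpha)h$. Thus $E-W\le h/2$, which settles the case $c\ge0$. If $c<0$, the convex function $r$ is decreasing on $[0,h]$, so $W\le R\le E+h/2$. The claim follows.

Next, let $\gamma(s_0)$ be the point of $[x,y]$ nearest to $p$. By (2.2),

$$2E\ge\sqrt{\delta^2+s_0^2}+\sqrt{\delta^2+(h-s_0)^2}\ge\sqrt{4\delta^2+h^2}\ge\sqrt{1+h^2}.$$

Since $\tanh v\ge v/\sqrt{1+v^2}$ for $v\ge0$, we also have

$$\log\cosh h\ge\sqrt{1+h^2}-1\ge\frac{h^2}{2\sqrt{1+h^2}}.\tag{3.5}$$

Therefore $E\log\cosh h\ge h^2/4$. The right-hand side of (3.4) is then at most $-(2\tanh\delta-1-3|c|)h^2/4\le-\mu h^2/4$. □

**Remark 3.1.** Under (A1), (A2) and $\mu>0$, the test (1.3) holds for all $x\in C$ and all $\alpha>0$, provided that $\sigma\le\mu/2$. For such $\sigma$, the method of [5], started in $C$, never backtracks, whatever the value of $\alpha_{\max}$.

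## 4. CONVERGENCE ANALYSIS

The subgradient estimate in [5, Lemma 4.3] uses a compact set containing all gradient steps, and such a set need not exist here. We first prove a substitute that does not use (A1) or (A2). Throughout, $h_k=d(x_k,x_{k+1})$.

**Lemma 4.1.** *There are $s_k\in\operatorname{grad}f(x_{k+1})+\partial g(x_{k+1})$ such that, whenever $[x_k,x_{k+1}]$ lies in a compact set $\Omega$,*

$$\|s_k\|\le\|\operatorname{grad}f(x_{k+1})-\mathscr P_{x_k,x_{k+1}}\operatorname{grad}f(x_k)\|+c_\Omega\Big(\frac{1+h_k}{\alpha_{\min}}+\|\operatorname{grad}f(x_k)\|\Big)h_k.$$

*In particular, if $x_k\to\bar x$ and $h_k\to0$ along a subsequence, then $\bar x$ is critical.*

*Proof.* Let $z_k=\exp_{x_k}(-\alpha_k\operatorname{grad}f(x_k))$ and $\phi_k=d_{z_k}^2/(2\alpha_k)$. Then $\operatorname{grad}\phi_k(x_k)=\operatorname{grad}f(x_k)$ and $-\operatorname{grad}\phi_k(x_{k+1})\in\partial g(x_{k+1})$. Take

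$$s_k=\operatorname{grad}f(x_{k+1})-\operatorname{grad}\phi_k(x_{k+1}).$$

On $[x_k,x_{k+1}]$, we have $d_{z_k}\le\alpha_k\|\operatorname{grad}f(x_k)\|+h_k$. Integrating the Hessian bound of Lemma 2.2 along this segment proves the estimate. The last statement follows from continuity of $\operatorname{grad}f$ and closedness of the graph of $\partial g$. □

**Theorem 4.1.** *Assume (A1), (A2) and $\mu>0$, and let $\{x_k\}$ be generated by Algorithm 1.*

(i) *The sequence $\{F(x_k)\}$ is nonincreasing, and every accumulation point of $\{x_k\}$ is critical.*

(ii) *If some accumulation point is an isolated critical point, then the whole sequence converges to it.*

(iii) *Suppose that $\operatorname{grad}f$ is locally Lipschitz and $\{x\in C:F(x)\le F(x_0)\}$ is bounded. Then $\min_{k<N}\|s_k\|=O(N^{-1/2})$. If $f$ is also convex, then $F(x_N)-\min F=O(N^{-1})$. The constants depend on the stepsizes only through $\alpha_{\min}$.*

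*Proof.* Since $\mu<1$, both cases of Proposition 3.1 give

$$F(x_{k+1})\le F(x_k)-\frac{\mu L}4h_k^2.\tag{4.1}$$

(i) Let $\bar x$ be an accumulation point. As $F$ is continuous on $C$, we have $F(x_k)\downarrow F(\bar x)$. Thus $h_k\to0$, and Lemma 4.1 applies.

(ii) Suppose that the sequence does not converge to the accumulation point $\bar x$. Since $h_k\to0$, for every small $\varepsilon>0$ it visits the compact set $\{\varepsilon\le d_{\bar x}\le2\varepsilon\}$ infinitely often. By (i), each of these sets contains a critical point, so $\bar x$ is not isolated.

(iii) Lemma 4.1 gives $\|s_k\|\le c_1h_k$, and summing (4.1) proves the first bound. If $f$ is convex, an accumulation point $\bar x$ is a minimizer. Then $\Delta_k=F(x_k)-F(\bar x)$ satisfies $\Delta_{k+1}\le\|s_k\|d(x_{k+1},\bar x)$, and hence $\Delta_k-\Delta_{k+1}\ge c_2\Delta_{k+1}^2$ for some $c_2>0$. Separating the cases $\Delta_{k+1}\le\Delta_k/2$ and $\Delta_{k+1}>\Delta_k/2$, we get

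$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\min\Big\{\frac1{\Delta_0},\frac{c_2}2\Big\}$$

as long as $\Delta_{k+1}>0$. The second bound follows. □

Lemma 3.2 can also be used with majorants other than (3.1). The next result uses the majorization of Lou et al. [13]. It places no bound on the spread of the data or on the diameter of $C$.

**Corollary 4.1.** *Let $\mathscr M$ be hyperbolic space of curvature $-1$. Let $f=\frac12\sum_{i=1}^m w_id_{p_i}^2$ with $w_i>0$, and let $g$ be the indicator function of a nonempty closed convex set $C$. If the convex hull of the points $p_i$ is at distance $\delta>\frac12\log3$ from $C$, then Algorithm 1 converges to the minimizer of $f$ on $C$.*

*Proof.* Fix $x\in C$ and put $\lambda_i=w_id(x,p_i)/\sinh d(x,p_i)$. In the hyperboloid model, $\cosh d$ is the restriction of a bilinear form. Thus $\sum_i\lambda_i\cosh d_{p_i}=\Lambda\cosh d_p$ for a point $p$ in the convex hull and some $\Lambda\ge\sum_i\lambda_i$. Since $t\mapsto\frac12\operatorname{arcosh}^2t$ is concave,

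$$f(q)-f(x)\le\Lambda\big(\cosh d(p,q)-\cosh d(p,x)\big)\qquad(q\in\mathscr M).$$

Equality holds at $q=x$, so the gradient step $z$ lies on the ray from $x$ through $p$. Define $R$ and $\rho$ using this $p$.

If $p\in[x,z]$, Lemma 3.2 with $c=0$ gives $R-\rho\ge(2\tanh\delta-1)\log\cosh h$. Otherwise $z\in[x,p]$, and (2.2) gives $R-\rho\ge d(z,x)-d(z,y)\ge h^2/(2R)$. In both cases,

$$f(x)-f(y)\ge\Lambda(R-\rho)\sinh\delta\ge0.$$

The iterates are therefore bounded. Along them, $R$ is bounded above and $\Lambda$ is bounded away from zero, so $h_k\to0$. By Lemma 4.1, every accumulation point is the unique minimizer. □

Under a negative upper curvature bound, every positive clearance enlarges the admissible range of stepsizes.

**Theorem 4.2.** *Suppose that the sectional curvature is at most $-b^2$, with $b>0$, and that (A1) and (A2) hold with $\ell=0$. Suppose also that $\alpha_k\le\alpha_{\max}<\infty$ for all $k$, where*

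$$\tanh(bL\alpha_{\max}\delta)<2\tanh(b\delta).\tag{4.2}$$

*Then $\{F(x_k)\}$ is nonincreasing, and every accumulation point of $\{x_k\}$ is critical.*

*Proof.* Rescale so that $b=L=1$. Consider a step with $1<\alpha\le\alpha_{\max}$ and $h>0$, and let $\gamma$ be the unit speed geodesic from $x$ to $y$. Put

$$A=\frac{\sinh((\alpha-1)R)}{\sinh(\alpha R)},\qquad B=\sinh R\coth(\alpha R),\qquad X=\frac B{\cosh h}.$$

Then $0\le A\le1$ and $A+B=\cosh R$. By Hessian comparison, each function $\cosh d_q$ satisfies $u''\ge u$ along unit speed geodesics. Lemma 2.1(ii), applied along $[x,z]$, gives

$$\cosh d(p,q)\le A\cosh d(x,q)+B\,\frac{\cosh d(z,q)}{\cosh d(z,x)}.$$

Since $y=P_Cz$, Lemma 2.1(iii) applies to $\cosh d_z\circ\gamma$ with $Y=0$. Hence, on $[0,h]$,

$$\cosh\delta\le\cosh d(p,\gamma(s))\le H(s):=(A+B)\cosh s-B\tanh h\sinh s.$$

The function $H$ attains its minimum over $\mathbb R$ in $[0,h]$, and direct computation gives

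$$(\min H)^2=2A\cosh R+X^2-A^2,\qquad H(0)-H(h)=(X-A)(\cosh h-1).\tag{4.3}$$

Moreover, $2A\cosh R=1+\nu(R)$, where $\nu(R)=\sinh((\alpha-2)R)/\sinh(\alpha R)$. Thus $X^2-A^2\ge\sinh^2\delta-\nu(R)$.

For $\alpha\le2$, we have $\nu\le0$. For $\alpha>2$, the function $\nu$ is decreasing, because $t\coth t$ is increasing. As $R\ge\delta$, in this case

$$\sinh^2\delta-\nu(R)\ge\sinh^2\delta-\nu(\delta)=\cosh^2\delta\,\big(2\tanh\delta\coth(\alpha\delta)-1\big).$$

By (4.2), there is $\varepsilon>0$, depending only on $\delta$ and $\alpha_{\max}$, such that $X^2-A^2\ge\varepsilon$. Since $A\le1$, the second identity in (4.3) yields

$$\cosh R-\cosh\rho\ge(\sqrt{1+\varepsilon}-1)(\cosh h-1).\tag{4.4}$$

Together with (3.1) and Proposition 3.1(i), this proves monotonicity. If a subsequence converges, then $F(x_k)-F(x_{k+1})\to0$ and $R$ is bounded along that subsequence. The same three estimates force $h_k\to0$ along it, and Lemma 4.1 completes the proof. □

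Even when the clearance is too small to guarantee convergence, it can prevent the divergence seen in the Euclidean example of Section 1.

**Proposition 4.1.** *Suppose that $a>0$, that (A1) and (A2) hold with $\ell=0$, and that $f$ is convex and 1-coercive, i.e., $f(x)/d(x,x_0)\to\infty$ as $d(x,x_0)\to\infty$. Then every sequence generated by Algorithm 1 is bounded.*

*Proof.* Take $a=L=1$. Steps with $\alpha\le1$ do not increase $F$. For $\alpha>1$, use (3.2) with $Y=0$. The identities (4.3) hold for this $H$ with $A=e^{-R}$ and $B=\sinh R$. The first gives $X\ge\sinh\delta$, that is, $\cosh h\le\sinh R/\sinh\delta$. The second shows that $F(y)\le F(x)$ unless $e^{-R}>\sinh\delta$.

By convexity and 1-coercivity, $R=\|\operatorname{grad}f(x)\|$ tends to infinity with $d(x,x_0)$. Thus all steps that increase $F$ start in a fixed bounded set and have bounded length. Consequently, $\{f(x_k)\}$ is bounded above, and $\{x_k\}$ is bounded. □

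## 5. SHARPNESS

We first construct cycles, and then use them to locate the threshold on an arbitrary Hadamard manifold.

**Proposition 5.1.** *Let $L,\delta>0$ and $\ell\ge0$. Suppose that one of the following holds:*

(i) *$2a(\delta^2-\ell^2/L^2)<\delta$, and $\alpha$ is sufficiently large;*

(ii) *$\mathscr M$ has constant curvature $-b^2$ with $b>0$, $\ell=0$, and $\tanh(bL\alpha\delta)>2\tanh(b\delta)$.*

*Then there is a problem satisfying (A1) and (A2), with $f=\frac L2d_p^2$ and $C$ a geodesic segment, for which $T_\alpha$ exchanges two noncritical points of $C$. If $\ell=0$, then $g$ can be chosen real-valued.*

*Proof.* Take $L=1$ and $m=\min\{\ell,\delta\}$. In case (i), choose $\delta'>\delta$ and $a'>a$ with $2a'(\delta'^2-m^2)<\delta'$. By Definition 2.1 and Lemma 2.2, there are a point $\bar x$ and orthonormal vectors $e,v\in T_{\bar x}\mathscr M$ such that

$$\operatorname{Hess}d_{\exp_{\bar x}(te)}(\bar x)[v,v]<a'\quad\text{for all large }t.$$

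In case (ii), take any $\bar x$ and any orthonormal $e,v$, and choose $\delta'>\delta$ that still satisfies the strict inequality in (ii).

Let $p=\exp_{\bar x}(\delta'e)$, $f=\frac12d_p^2$ and $\cos\theta=m/\delta'$. Put

$$\gamma(s)=\exp_{\bar x}\big(s(e\cos\theta+v\sin\theta)\big),\qquad C=\gamma([-\varepsilon,\varepsilon]).$$

Define $g(\gamma(s))=ms$ on $C$ and $g=+\infty$ elsewhere. For $\varepsilon<\delta'-\delta$, assumptions (A1) and (A2) hold. Since $(F\circ\gamma)'(0)=0$ and $F$ is strongly convex, $\bar x$ is the only critical point.

Let $z(s)=\exp_{\gamma(s)}(-\alpha\operatorname{grad}f(\gamma(s)))$. The parameter of $T_\alpha(\gamma(s))$ minimizes the convex function

$$t\mapsto\Phi(s,t):=mt+\frac1{2\alpha}d^2(\gamma(t),z(s))$$

on $[-\varepsilon,\varepsilon]$. Put $\chi_1=(f\circ\gamma)''(0)\ge1$ and

$$\chi_2=\partial_t^2\Phi(0,0)=\frac{\cos^2\theta}{\alpha}+\delta'\sin^2\theta\,\operatorname{Hess}d_{z(0)}(\bar x)[v,v].$$

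Since $\partial_t\Phi(s,s)=m+(f\circ\gamma)'(s)$, we have

$$\partial_t\Phi(s,-s)=(\chi_1-2\chi_2)s+o(s).$$

In case (i), $\chi_2\le1/\alpha+a'(\delta'^2-m^2)/\delta'<1/2$ for large $\alpha$. In case (ii), $\chi_1=b\delta'\coth(b\delta')$ and $\chi_2=b\delta'\coth(b\alpha\delta')$. In both cases $\chi_1>2\chi_2$, so for small $\varepsilon$,

$$\partial_t\Phi(\varepsilon,-\varepsilon)>0>\partial_t\Phi(-\varepsilon,\varepsilon).$$

Thus $T_\alpha$ exchanges the endpoints of $C$. If $\ell=0$, replace $g$ by $\Lambda d_C$ as in Example 3.1. This does not change $T_\alpha$ on $C$. The endpoints remain noncritical, since critical points are fixed by $T_\alpha$. □

**Definition 5.1.** Call $\delta>0$ *sufficient* if, for every problem satisfying (A1) and (A2) with $\ell=0$ and clearance $\delta$, all accumulation points of all sequences generated by Algorithm 1 are critical. Let $\delta^*(\mathscr M)$ be the infimum of the sufficient values, with $\inf\emptyset=\infty$.

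**Theorem 5.1.** *If $a=0$, then $\delta^*(\mathscr M)=\infty$. If $a>0$, then*

$$1\le2a\,\delta^*(\mathscr M)\le\log3.$$

*The upper bound is attained by hyperbolic space. There are Hadamard surfaces for which $2a\,\delta^*$ is arbitrarily close to $1$.*

*Proof.* The first statement and the two bounds follow from Proposition 5.1(i) and Theorem 4.1. In constant curvature $-b^2$, we have $a=b$. If $2b\delta<\log3$, then $2\tanh(b\delta)<1$, and Proposition 5.1(ii) applies for large $\alpha$. This proves that the upper bound is attained.

For the last statement, fix $\delta\in(1/2,1)$. We construct a surface with $0<a\le1$ on which $\delta$ is sufficient. Let $\varepsilon>0$ be small, and choose $n$ with $\cosh(n\varepsilon)\ge1/\varepsilon$. Take a rotationally symmetric Hadamard surface that is flat on the central disk of diameter $1$ and has curvature $-n^2$ outside the central disk of diameter $1+\varepsilon$. Put $D=1+3\varepsilon$. Below, the constants in $O(\varepsilon)$ are absolute.

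*Decay of Jacobi fields.* Let $j$ be the length of a nonzero perpendicular Jacobi field along a unit speed segment of length at least $D$, and suppose that $j$ vanishes at the final endpoint. Then $j$ is convex and decreasing. The interval $[0,D]$ contains a subinterval of length $\varepsilon$ on which $j''=n^2j$. Hence

$$j(D)\le\frac{j(0)}{\cosh(n\varepsilon)}\le\varepsilon j(0).\tag{5.1}$$

By convexity, the corresponding circle has curvature $-j'(0)/j(0)\ge(1-\varepsilon)/D$. Circles of radius less than $D$ have curvature at least $1/D$. Along a diameter of the flat disk, we obtain a circle of curvature $1$. Therefore $(1-\varepsilon)/D\le a\le1$.

*Shortening the gradient step.* Take $L=1$ and consider a step with $\alpha>1$ and $h>0$. We claim that some $z'\in[x,z]$ satisfies

$$d(y,z')\le1+O(\varepsilon),\qquad d^2(x,z')-d^2(y,z')\ge(1-O(\varepsilon))h^2.\tag{5.2}$$

If $d(y,z)\le D+\varepsilon$, take $z'=z$ and use (2.2).

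Otherwise, let $\gamma$ be the unit speed geodesic from $x$ to $y$. Put $r=d_z\circ\gamma$, $\beta=r(0)-r(h)$ and $w=\int_0^h\sqrt{1-r'^2}\,ds$. Since $r'(h)\le0$, the rescaled form of Lemma 2.1(iii) gives $r'(s)\le-\tanh(a(h-s))$. Using also (3.5), we obtain

$$w\le\min\Big\{h,\frac\pi{2a}\Big\}\le\min\{h,2\},\qquad\beta^2+\frac{2\beta}a\ge h^2.$$

Choose $z'\in[x,z]$ with $d(z,z')=r(h)-D-\varepsilon$, so that $d(x,z')=D+\varepsilon+\beta$. By (5.1), the radial projection of $\gamma$ onto any circle about $z$ of radius at most $r(h)-D$ has speed at most $\varepsilon\sqrt{1-r'^2}$.

Join $y$ to $z'$ as follows. First move a distance $D$ towards $z$. Then follow the radial projection of $\gamma$ backwards, while decreasing the radius by a total of $\varepsilon$ at a rate proportional to $\sqrt{1-r'^2}$. If $w=0$, simply continue radially. By the Gauss lemma,

$$d(y,z')\le D+\varepsilon\sqrt{1+w^2}\le D+\varepsilon+\varepsilon w^2/2.$$

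This gives the first part of (5.2). Since $D\ge(1-\varepsilon)/a$, it also gives

$$d^2(x,z')-d^2(y,z')\ge2(D+\varepsilon)\beta+\beta^2-O(\varepsilon)w^2\ge(1-O(\varepsilon))h^2,$$

which proves the claim.

*Decrease.* If $p\in[z',z]$, then $R=d(x,z')+d(z',p)$ and $\rho\le d(y,z')+d(z',p)$. Thus (5.2) gives $R^2-\rho^2\ge(1-O(\varepsilon))h^2$.

Otherwise, $p\in[x,z']$ and $R=t\,d(x,z')$ with $t\le1$. Convexity of $d_C$ gives $\delta\le t\,d(y,z')$. By (2.3) and (5.2),

$$R^2-\rho^2\ge\big(t(2-O(\varepsilon))-1\big)h^2\ge\big(2\delta-1-O(\varepsilon)\big)h^2.$$

For small $\varepsilon$, these estimates, (3.1) and Proposition 3.1(i) show that every step decreases $F$ by at least a fixed positive multiple of $h^2$. As in Theorem 4.1(i), all accumulation points are critical. Hence $2a\delta^*\le2\delta$, and $\delta>1/2$ was arbitrary. □

Eberlein [9] proved that a closed manifold of nonpositive curvature has Anosov geodesic flow if and only if no complete geodesic carries a nonzero perpendicular parallel Jacobi field. This gives the following characterization.

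**Corollary 5.1.** *Let $\mathscr M$ be the universal cover of a closed manifold $\mathscr N$ of nonpositive curvature. Then $\delta^*(\mathscr M)<\infty$ if and only if the geodesic flow of $\mathscr N$ is Anosov.*

*Proof.* By Theorem 5.1, it suffices to show that $a=0$ exactly when such a Jacobi field exists. If $J$ is one, then $sJ(s)$ is also a Jacobi field. Thus a sphere of radius $s$ has a principal curvature $1/s$ for every $s>0$, and $a=0$.

Conversely, let $a=0$. By the index form formula for $\operatorname{Hess}d_z$, there are perpendicular Jacobi fields $J_n$ along unit speed segments of lengths $r_n$ such that

$$\|J_n(0)\|=1,\qquad J_n(r_n)=0,\qquad\varepsilon_n:=\int_0^{r_n}\|J_n'\|^2\to0.$$

Put $t_n=\varepsilon_n^{-1/2}$. The Cauchy–Schwarz inequality gives $r_n\ge1/\varepsilon_n$ and $\|J_n(t_n)\|\to1$. Recenter the segments at $t_n$, and move their centers into a compact set by deck transformations. Since the curvature is bounded, the Jacobi equation shows that $J_n'\to0$ locally uniformly. A subsequence therefore converges to a perpendicular parallel unit Jacobi field along a complete geodesic. □

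## 6. CONCLUSION

For problems satisfying (A1) and (A2), uniform convexity of geodesic spheres can replace both the line search and the upper bound on the stepsizes. When the nonsmooth term is constant on the constraint set, the clearance needed lies between $1/(2a)$ and $(\log3)/(2a)$, and both constants are optimal. The effect requires an active constraint and $a>0$. In particular, no clearance suffices on manifolds containing a flat plane, such as the positive definite matrices of order at least two with the affine-invariant metric. For $\ell>0$, Proposition 5.1 shows that the clearance must exceed $\ell/L$, but we do not claim that the coefficient $3$ in $\mu$ is optimal.
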